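# Diffusion Transformer Needs Only One Kind of Attention Head: A Short Theory for Gaussian Process Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Dou, Guo, Wang and Chen showed that diffusion transformers approximate the score of Gaussian process data, and learn its distribution from $n$ sequences at the rate $\tilde O(n^{-1/2})$. We give short proofs of both theorems. A ReLU attention head computes a tent function of the squared distance between time embeddings. Wide tents add up to the temporal kernel, and a narrow tent multiplies a token by a scalar exactly. Three attention layers therefore perform a gradient step with no implementation error, on every input. This removes the multiplication networks and input truncations of the original proof and saves a logarithmic factor in depth. For sample complexity, Jensen's inequality reduces score matching to Gaussian regression, which we handle with one count of sign patterns and one exponential moment.

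## 1 Introduction

A diffusion model turns noise into data by following an estimated score function. In a diffusion transformer (Peebles and Xie, 2023), that estimate is a transformer, whose attention layers can pass information between the frames of a sequence.

Fu et al. (2024a) analyzed this model for $N$ frames of a $d$-dimensional Gaussian process. Their Theorem 1 approximates the score by a transformer that unrolls gradient descent. Their Theorem 2 deduces a total variation bound of order $\tilde O(\sqrt{Nd^3/n})$.

The idea is simple, but the proof is long. Every gradient step multiplies the iterate by coefficients that depend on the diffusion time, and feedforward ReLU networks multiply only approximately and only on bounded sets. The proof must build these networks, bound the iterates, propagate the errors, and treat large inputs separately. The statistical part then truncates the data, estimates Lipschitz constants layer by layer, and adapts an oracle inequality from Fu et al. (2024b). This suggests a question:

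> *Can attention do all the arithmetic exactly, and how much of the analysis remains if it does?*

We show that it can, within the same architecture, and that little analysis remains.

**Contributions.**

- We write the thresholded kernel as a mixture of tent functions (Lemma 2). One kind of head then realizes both the kernel and all scalar products (Lemma 4). This proves the approximation theorem for every bandwidth, with one logarithm in the depth instead of two (Theorem 1).
- We prove the sample complexity theorem, including its stated power of the logarithm, without truncating the data or using Lipschitz constants (Theorem 2). Beyond elementary inequalities, we use only Warren's bound on sign patterns and the standard Girsanov bound for the backward process.

**Related Works.** The model, the two theorems, and the plan of unrolling gradient descent with a short-range kernel are due to Fu et al. (2024a). Ye and Chen (2025) extend that plan to imputation, again on a compact input region. Transformers that run iterative solvers also appear in Bai et al. (2023) and Yan et al. (2026).

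Our tools have precedents. Gurevych et al. (2021) and Havrilla and Liao (2024) compute products by attention, using positions to select tokens. Mixing tents to obtain a convex function is the device behind the criterion of Pólya (1949). Layerwise sign counting is due to Bartlett et al. (1998), and Yang et al. (2026) apply it to hard attention.

Oracle inequalities for score matching, based on Bernstein-type concentration, are given by Oko et al. (2023), Yakovlev and Puchkin (2025), and Stéphanovitch et al. (2025). We instead use the offset symmetrization of Liang et al. (2015). Training with sampled times and noise is studied by Oko et al. (2023) and, as a regression problem, by Ding et al. (2024). Here such samples occur only inside the proof.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. We set $x_+=\max\{x,0\}$ and $m=Nd$, and take $N\ge2$. The symbols $O(\cdot)$ and $\lesssim$ hide only quantities that the hypotheses declare constant.

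## 2 Data Model and Transformer Class

We recall the setting of Fu et al. (2024a).

**Gaussian Process Data.** A sequence of $N$ frames in $\mathbb R^d$, stacked into one vector, has law $P_0=\mathsf N(\mu,\Gamma\otimes\Sigma)$ with $\mu=(\mu_1,\dots,\mu_N)$.

**Assumption 1.** The time embeddings $e_1,\dots,e_N\in\mathbb R^{d_e}$ have norm $r$ and satisfy $\|e_i-e_j\|=f(|i-j|)\ge c|i-j|$, for an increasing $f$ and a constant $c>0$. Moreover, $\Gamma_{ij}=\exp(-\|e_i-e_j\|^\nu/\ell)$ with $\nu\in[1,2]$ and $\ell>0$.

**Diffusion Processes.** Let $\alpha_t=e^{-t/2}$ and $\sigma_t^2=1-e^{-t}$. Let $P_t$ be the law of $\alpha_tx+\sigma_tz$, for independent $x\sim P_0$ and $z\sim\mathsf N(0,I)$. Its covariance and score are
$$
\Phi_t=\alpha_t^2\,\Gamma\otimes\Sigma+\sigma_t^2I,\qquad s^*(v,t)=-\Phi_t^{-1}(v-\alpha_t\mu).
$$
The condition number $\kappa_t$ of $\Phi_t$ is nonincreasing in $t$, since $\Phi_t$ is a multiple of $\Gamma\otimes\Sigma+(e^t-1)I$.

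For $v\sim P_t$, the vector $\sigma_ts^*(v,t)$ is centered Gaussian with covariance $\sigma_t^2\Phi_t^{-1}\preceq I$. Its norm $\zeta=\zeta(v,t)$ therefore satisfies
$$
\mathbb E\,\zeta^2\le m,\qquad \mathbb E\,e^{\zeta^2/4}\le2^{m/2}. \tag{1}
$$

**Transformer Architecture.** A network in $\mathcal T(D,L,M,B,R_t)$ acts on tokens $y_1,\dots,y_N\in\mathbb R^D$ through $L$ blocks. Each block applies an attention layer and then a feedforward layer:
$$
y_i\leftarrow y_i+\sum_{h=1}^M\sum_{j=1}^N\langle Q^hy_j,K^hy_i\rangle_+\,V^hy_j,\qquad
y_i\leftarrow y_i+W_1(W_2y_i+b_2)_++b_1 .
$$
All weights have size at most $D\times D$ and Frobenius norm at most $B$.

Given $v=(v_1,\dots,v_N)$ and $t\in[t_0,T]$, the encoder produces, up to the order of coordinates,
$$
y_i=(v_i,\ e_i,\ \eta_t,\alpha_t,\sigma_t^2,\alpha_t^2,\ 1,\ 0_{8d}),\qquad D=9d+d_e+5 .
$$
We regard $0_{8d}$ as eight registers of dimension $d$. The decoder stacks the first register of all tokens and projects the result onto the ball of radius $R_t$.

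As in the original encoder, $\eta_t$ is a step size. We allow any continuous choice with
$$
c_0\le\eta_t\|\Phi_t\|\le1 \tag{2}
$$
for a constant $c_0>0$. We also keep the hypothesis on the mean that Fu et al. (2024a, Appendices A and B) impose for both of their theorems.

**Assumption 2.** A constant number of blocks, with a constant number of heads and weight norms $O(d)$, writes $\mu_i$ into a spare register of token $i$ and changes nothing else.

## 3 Compute the Score with a Mixture of Tents

### 3.1 Gradient Descent Tolerates a Perturbed Covariance

The score solves $\Phi_ts+v-\alpha_t\mu=0$. We run gradient descent for this system with a nearby matrix $\bar\Phi_t$:
$$
s^{(0)}=0,\qquad s^{(k+1)}=s^{(k)}-\eta_t\big(\bar\Phi_ts^{(k)}+v-\alpha_t\mu\big). \tag{3}
$$

**Lemma 1 (Relative Error of Gradient Descent).** *Let $t\ge t_0$, $\delta\in(0,1/2]$ and $\|\bar\Phi_t-\Phi_t\|\le\delta\sigma_t^2$. If $k\ge2c_0^{-1}\kappa_{t_0}\log(1/\delta)$, then for every $v\in\mathbb R^m$,*
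$$
\|s^{(k)}-s^*(v,t)\|\le3\delta\,\|s^*(v,t)\|.
$$

Appendix A.1 has the proof. Because the error is relative, (1) will integrate it over all of $\mathbb R^m$ at once.

### 3.2 The Thresholded Kernel Is a Mixture of Tents

We shorten the range of $\Gamma$ by lowering all of its entries by $\theta$. This keeps the kernel convex as a function of the squared distance.

**Lemma 2 (Tent Decomposition).** *Suppose Assumption 1 holds, and let $\theta\in(0,1)$. For some $J\le1+c^{-1}(\ell\log(1/\theta))^{1/\nu}$, there are weights $\beta_1,\dots,\beta_J\in[0,1]$ and widths $\omega_1,\dots,\omega_J\ge c^2$ such that*
$$
\bar\Gamma_{ij}:=(\Gamma_{ij}-\theta)_+=\sum_{k=1}^J\beta_k\Big(1-\frac{\|e_i-e_j\|^2}{\omega_k}\Big)_+\qquad\text{for all }i,j .
$$

The proof is in Appendix A.2. Each tent will cost one head. The original construction isolates each time lag with four heads, whose weights grow as consecutive values of $f^2$ approach each other. No separation of these values is needed here.

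### 3.3 Bounding the Condition Number

**Lemma 3 (Spectrum of the Kernel).** *Suppose Assumption 1 holds with $\ell\le c^\nu$. Then $\frac1{20}I\preceq\Gamma\preceq3I$. The same holds for every banded matrix $(\Gamma_{ij}\mathbf 1\{|i-j|<J\})_{ij}$ with $J\ge1$.*

See Appendix A.3. Fu et al. define $\kappa_t$ and the step size $2/(\lambda_{\min}+\lambda_{\max})$ through a banded version of $\Phi_t$. By Lemma 3, that matrix lies between $\Phi_t/60$ and $60\Phi_t$. Their condition number thus agrees with ours up to a constant. Their step size satisfies (2) after a constant rescaling, which a weight can absorb.

## 4 Score Approximation Using One Kind of Head

Call $1$, $\alpha_t$, $\sigma_t^2$ and $\sigma_{t_0}^2\eta_t$ the *gates*. Each is a token coordinate times a fixed number in $(0,1]$. Each lies in $[0,1]$, because (2) gives $\eta_t\le\sigma_{t_0}^{-2}$.

**Lemma 4 (Tent Head).** *Suppose Assumption 1 holds. Let $a$ be a gate and $\omega\ge c^2$. One head, with any value matrix $V$ and with $\|Q\|_{\rm F},\|K\|_{\rm F}=O(r^2)$, adds to token $i$ the vector*
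$$
\sum_{j=1}^N\Big(a-\frac{\|e_i-e_j\|^2}{\omega}\Big)_+Vy_j .
$$
*When $\omega=c^2$, this vector equals $a\,Vy_i$.*

**Theorem 1 (Score Approximation).** *Suppose Assumptions 1 and 2 hold. For any $t_0\in(0,T]$ and $\epsilon\in(0,1)$, some $\tilde s\in\mathcal T(D,L,M,B,R_t)$ satisfies*
$$
\mathbb E_{v\sim P_t}\|\tilde s(v,t)-s^*(v,t)\|^2\le\sigma_t^{-2}\epsilon\qquad\text{for all }t\in[t_0,T],
$$
*where*
$$
D=9d+d_e+5,\qquad L=O\Big(\kappa_{t_0}\log\frac{Nd}{\epsilon}\Big),\qquad
M=O\Big(1+\Big(\ell\log\frac{Nd(1+\|\Sigma\|_{\rm F})}{\epsilon\sigma_{t_0}}\Big)^{1/\nu}\Big),
$$
$$
B=O\big(\sigma_{t_0}^{-2}d\,(r^2+\|\Sigma\|_\infty)\big),\qquad R_t=\rho/\sigma_t,\qquad \rho^2=2Nd+4\log(16/\epsilon).
$$

Both statements are proved in Appendix B.

**The Whole Network.** Token $i$ holds $v_i$, $\mu_i$, the iterate $s_i$ in its first register, and a scratch register $g_i=0$. One step of (3) consists of three attention layers:
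$$
\begin{aligned}
&\text{(i)}&& g_i\leftarrow g_i+\textstyle\sum_j\bar\Gamma_{ij}\Sigma s_j &&(J\text{ heads}),\\
&\text{(ii)}&& g_i\leftarrow g_i+\sigma_t^2(s_i-g_i)+v_i-\alpha_t\mu_i &&(3\text{ heads}),\\
&\text{(iii)}&& (s_i,g_i)\leftarrow(s_i-\eta_tg_i,\ g_i-g_i) &&(2\text{ heads}).
\end{aligned}\tag{4}
$$
The feedforward weights in these blocks are zero.

**Comparison with the Original Statement.** Put $\Xi=Nd/(\epsilon\sigma_{t_0})$. Theorem 1 of Fu et al. (2024a) assumes $\ell\le c^\nu$ and $\epsilon<\lambda_{\min}(\Gamma)$. It gives the same error and token dimension, with
$$
L=O(\kappa_{t_0}\log^2\Xi),\qquad M=O\big((\ell\log(\Xi\|\Sigma\|_{\rm F}))^{1/\nu}\big),
$$
$$
B=O\big(\sigma_{t_0}^{-2}Nd(r^2+\|\Sigma\|_\infty)\log\Xi\big),\qquad R_t=O\big(\sigma_t^{-1}\sqrt{Nd}\log\Xi\big).
$$
The bound on $M$ is understood to be at least a constant. Our sizes meet all of these bounds when $\|\Sigma\|_{\rm F}\ge1$. When $\|\Sigma\|_{\rm F}<1$, one may place the $J=O(\log\Xi)$ heads of (i) in successive blocks. This gives $M=O(1)$ and $L=O(\kappa_{t_0}\log^2\Xi)$, which again meets them.

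## 5 Sample Complexity Through Gaussian Regression

Given i.i.d. sequences $\mathcal D=\{x_1,\dots,x_n\}$ from $P_0$, let $\hat s$ minimize
$$
\hat{\mathcal L}(s)=\frac1n\sum_{i=1}^n\int_{t_0}^T\mathbb E_{z\sim\mathsf N(0,I)}\big\|s(\alpha_tx_i+\sigma_tz,t)+z/\sigma_t\big\|^2\,{\rm d}t
$$
over $\mathcal T$. The generated distribution $\hat P$ is the law at time $T-t_0$ of
$$
{\rm d}X_t=\big[\tfrac12X_t+\hat s(X_t,T-t)\big]{\rm d}t+{\rm d}\overline W_t,\qquad X_0\sim\mathsf N(0,I), \tag{5}
$$
where $\overline W$ is a Brownian motion.

**Theorem 2 (Sample Complexity).** *Suppose Assumptions 1 and 2 hold with $\ell\le c^\nu$ and $d_e=O(d)$. Suppose $C^{-1}I\preceq\Sigma\preceq CI$ and $\|\mu\|_\infty\le C$ for a constant $C>1$. Let $n\ge2$, $T=\log n$, $t_0\in(0,T)$ and $\Lambda=\log(nNd/t_0)$. Take the architecture of Theorem 1 with $\epsilon=1/n$. Then*
$$
\mathbb E_{\mathcal D}\,{\rm TV}(P_{t_0},\hat P)\lesssim\sqrt{\frac{(Nd+\log n)\,d^2\,\Lambda^{4+1/\nu}}{n}}\lesssim\sqrt{\frac{Nd^3}{n}}\;\Lambda^{\frac{5\nu+1}{2\nu}},
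$$
*and $W_2(P_0,P_{t_0})\lesssim\sqrt{t_0Nd}$.*

The proof is in Appendix C. Here the constant step $\eta_t=1/(3C)$ satisfies (2), so the encoder need not know the covariance.

**Comparison with the Original Statement.** Since $\kappa_{t_0}\ge1$, this implies Theorem 2 of Fu et al. (2024a). We have made two of its conventions explicit.

- Its bound does not display $d_e$, because its proof takes $D=O(d)$.
- Its prefactors $\ell^{1/(2\nu)}$ and $\ell$ must be read with $\max\{1,\ell\}$ in place of $\ell$. Indeed, $W_2(P_0,P_{t_0})\ge(1-\alpha_{t_0})\|\mu\|$ does not vanish as $\ell\to0$, and the original proof obtains $1+\ell$.

In both papers, the estimator ranges over the whole class supplied by the approximation theorem. Our argument also covers larger classes. At the largest sizes allowed by the original Theorem 1, namely $L\asymp\Lambda^2$ and $\rho^2\asymp Nd\Lambda^2$, it gives the same rate with logarithmic exponent $(9\nu+1)/(2\nu)$. The smaller depth and output range are what yield the stated exponent.

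**Why We Count Signs.** The original covering argument bounds the Frobenius norm of an attention matrix by $\sqrt N$. This holds for softmax but not for ReLU attention, whose output is cubic in the tokens. Sign counting needs no such bound and does not involve $B$.

## 6 Conclusion and Discussion

Tent heads implement both the temporal kernel and the time-dependent arithmetic of a Gaussian score. Approximation then reduces to a scalar recursion, and estimation reduces to regression over finitely many networks. The exact product relies on ReLU attention, which is the class in both original theorems. We do not treat the softmax variant discussed in the appendix of Fu et al. (2024a).

## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 1

Let $q=\eta_t\lambda_{\min}(\Phi_t)$. By (2), we have $c_0/\kappa_{t_0}\le q\le1$ and $\|I-\eta_t\Phi_t\|=1-q$. Since $\sigma_t^2\le\lambda_{\min}(\Phi_t)$, we also have $\eta_t\|\bar\Phi_t-\Phi_t\|\le q\delta$. Substituting $v-\alpha_t\mu=-\Phi_ts^*$ into (3) gives
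$$
s^{(k+1)}-s^*=(I-\eta_t\Phi_t)(s^{(k)}-s^*)-\eta_t(\bar\Phi_t-\Phi_t)s^{(k)} .
$$
Hence $E_k=\|s^{(k)}-s^*\|$ satisfies
$$
E_{k+1}\le(1-q)E_k+q\delta(E_k+\|s^*\|)\le(1-q/2)E_k+q\delta\|s^*\|.
$$
As $E_0=\|s^*\|$, we get $E_k\le(e^{-qk/2}+2\delta)\|s^*\|\le3\delta\|s^*\|$. ∎

### A.2 Proof of Lemma 2

The function $\psi(u)=(\exp(-u^{\nu/2}/\ell)-\theta)_+$ is convex on $[0,\infty)$, because $\nu\le2$. It vanishes for $u\ge u_*=(\ell\log(1/\theta))^{2/\nu}$.

Let $\omega_1<\dots<\omega_{J-1}$ be the values of $\|e_i-e_j\|^2$ in $(0,u_*)$, and put $\omega_J=\max\{u_*,c^2\}$. Since $f(k)\ge ck$, all $\omega_k$ are at least $c^2$, and $J-1\le\sqrt{u_*}/c$.

Interpolate $\psi$ linearly between the knots $0,\omega_1,\dots,\omega_J$ and continue by zero. The interpolant agrees with $\psi$ at every $\|e_i-e_j\|^2$, since each such value is a knot or exceeds $\omega_J$. It equals $\sum_k\beta_k(1-u/\omega_k)_+$, where $\beta_k/\omega_k$ is the jump of its slope at $\omega_k$. Convexity gives $\beta_k\ge0$, and setting $u=0$ gives $\sum_k\beta_k=1-\theta$. ∎

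### A.3 Proof of Lemma 3

Each matrix $G$ in question is symmetric Toeplitz, with unit diagonal and $k$-th off-diagonal entry $\gamma_k\in[0,e^{-k}]$. We have
$$
x^\top Gx=\frac1{2\pi}\int_0^{2\pi}\chi(\varphi)\Big|\sum_jx_je^{{\rm i}j\varphi}\Big|^2{\rm d}\varphi,\qquad\chi(\varphi)=1+2\sum_{k=1}^{N-1}\gamma_k\cos k\varphi .
$$
By Parseval's identity it suffices to bound $\chi$. First, $\chi\le1+2/(e-1)<3$.

If $|\cos\varphi|\le1/\sqrt2$, then $\chi\ge1-\sqrt2/e-2\sum_{k\ge2}e^{-k}>0.05$. Otherwise $\cos2\varphi>0$, and $\chi\ge1-2/e-2\sum_{k\ge3}e^{-k}>0.1$. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Lemma 4

Let $\Pi$ be the orthogonal projection onto the span of $e_1,\dots,e_N$. Since each token contains the constant $1$, the maps
$$
Qy_j=\big(2\Pi e_j/\omega,\ a-2r^2/\omega\big),\qquad Ky_i=(\Pi e_i,\ 1)
$$
are linear. They satisfy $\langle Qy_j,Ky_i\rangle=a-\|e_i-e_j\|^2/\omega$. Their Frobenius norms are $O(\sqrt N+r^2)=O(r^2)$, because $2r\ge\|e_1-e_N\|\ge c(N-1)$.

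For $\omega=c^2$, the inner product equals $a\ge0$ if $j=i$, and is at most $a-1\le0$ otherwise. ∎

### B.2 Proof of Theorem 1

Set
$$
\delta=\sqrt{\frac{\epsilon}{36m}},\qquad \frac1\theta=2+\frac{N\|\Sigma\|}{\delta\sigma_{t_0}^2},\qquad k=\big\lceil2c_0^{-1}\kappa_{t_0}\log(1/\delta)\big\rceil .
$$
Take $\bar\Gamma$ from Lemma 2 and let $\bar\Phi_t=\alpha_t^2\bar\Gamma\otimes\Sigma+\sigma_t^2I$. The entries of $\Gamma-\bar\Gamma$ lie in $[0,\theta]$. Hence $\|\bar\Phi_t-\Phi_t\|\le N\theta\|\Sigma\|\le\delta\sigma_t^2$ for $t\ge t_0$, and Lemma 1 applies.

**Construction.** Write $\mu_i$ into the tokens by Assumption 2, and then repeat (4) $k$ times. Every head comes from Lemma 4.

- Layer (i) has one head for each tent. Head $h$ has gate $1$ and width $\omega_h$, and its value matrix sends $s_j$ to $\beta_h\Sigma s_j$ in the scratch register.
- Layer (ii) has width $c^2$, gates $\sigma_t^2,\,1,\,\alpha_t$, and respective values $s_i-g_i,\ v_i,\ -\mu_i$.
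- Layer (iii) has width $c^2$. Gate $\sigma_{t_0}^2\eta_t$ with value $-\sigma_{t_0}^{-2}g_i$ updates $s_i$, and gate $1$ with value $-g_i$ updates $g_i$.

Since $1-\sigma_t^2=\alpha_t^2$, the scratch registers hold $\bar\Phi_ts+v-\alpha_t\mu$ after (ii). Layer (iii) then performs (3) and clears them. The output $\tilde s$ is therefore exactly the projection of $s^{(k)}$ onto the ball of radius $\rho/\sigma_t$.

**Size.** We have $L=3k+O(1)$ and $M=J+O(1)$. All weight norms are $O(d+r^2+\|\Sigma\|_{\rm F}+\sigma_{t_0}^{-2}\sqrt d)$. As $\|\Sigma\|_{\rm F}\le d\|\Sigma\|_\infty$ and $r\ge c/2$, these give the stated sizes.

**Error.** The projection is $1$-Lipschitz and moves $s^*$ by $(\zeta-\rho)_+/\sigma_t$. Lemma 1 thus gives
$$
\sigma_t\|\tilde s-s^*\|\le3\delta\zeta+(\zeta-\rho)_+ .
$$
Moreover, $(\zeta-\rho)_+^2\le(\zeta^2-\rho^2)_+\le4e^{(\zeta^2-\rho^2)/4}$. By (1),
$$
\sigma_t^2\,\mathbb E\|\tilde s-s^*\|^2\le18\delta^2m+8\cdot2^{m/2}e^{-\rho^2/4}\le\frac\epsilon2+\frac\epsilon2 .
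$$
The same estimate holds for any larger $\rho$. ∎

## C Omitted Proofs in Section 5

Let $\mathcal T=\mathcal T(D,L,M,B,\rho/\sigma_t)$ with $\rho\ge1$, and write $w=(v,t)$ for an input. The weights range over a compact set and the network is continuous in them. Hence minimizers exist and the suprema below are measurable. Put
$$
\mathcal R(s)=\int_{t_0}^T\mathbb E_{v\sim P_t}\|s(v,t)-s^*(v,t)\|^2\,{\rm d}t,\qquad\tau=\int_{t_0}^T\sigma_t^{-2}\,{\rm d}t=\log\frac{e^T-1}{e^{t_0}-1}.
$$

### C.1 Counting Transformers on a Finite Sample

We use the following form of Warren's theorem (Warren, 1968; Goldberg and Jerrum, 1995). For $q\ge S$, any $q$ real polynomials of degree at most $\Delta\ge1$ in $S$ variables take at most $(8e\Delta q/S)^S$ sign patterns in $\{-,0,+\}^q$. In particular, $(8e\Delta q)^S$ is an upper bound for every $q\ge1$.

**Lemma 5 (Finite Cover).** *There is a number $\mathcal N\ge3$ with*
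$$
\log\mathcal N\lesssim MD^2L^2\big(L+\log(nNMD\rho)\big)
$$
*and the following property. For any $2n$ inputs, $\mathcal T$ is a union of at most $\mathcal N$ cells, such that $\sigma_t\|s(w)-s'(w)\|\le1/n$ at each of these inputs whenever $s$ and $s'$ share a cell.*

*Proof.* The network has $S\le7LMD^2$ scalar weights. We partition the weight space one layer at a time. The invariant is that after $l$ layers, on each cell, all token entries for all $2n$ inputs are polynomials in the weights of degree at most $6^l$. This holds for $l=0$.

Given the invariant, the arguments of the ReLUs in the next layer are polynomials on each cell, and we split the cell by their signs. On each new cell the outputs of that layer are polynomials of degree at most $3\cdot6^l+3\le6^{l+1}$.

After $2L$ layers, the output $o\in\mathbb R^m$ before projection is polynomial on each cell. For a coordinate $j$ and a fixed number $y$, the sign of $\sigma_ts(w)_j-y$ is determined by the signs of
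$$
\sigma_t^2\|o\|^2-\rho^2,\qquad\sigma_to_j-y,\qquad o_j,\qquad\rho^2o_j^2-y^2\|o\|^2 .
$$
Indeed, the first polynomial tells whether the projection acts. If it does not, the second gives the answer. If it does, the last two give the sign of $\rho o_j-y\|o\|$.

Split once more by these signs, for all inputs, all $j$, and all multiples $y$ of $1/(nm)$ in $[-\rho,\rho]$. On a final cell, each coordinate of $\sigma_ts(w)$ varies by at most $1/(nm)$, which gives the required accuracy.

Each of the $2L+1$ rounds uses at most $q=24\rho M(nND)^2$ polynomials per cell, of degree at most $6^{2L+1}$. So we may take $\mathcal N=(8e\,6^{2L+1}q)^{S(2L+1)}$. ∎

### C.2 Score Estimation Error

**Proposition 1 (Oracle Inequality).**
$$
\mathbb E\,\mathcal R(\hat s)\le4\inf_{s\in\mathcal T}\mathcal R(s)+O\Big(\frac{\tau\,(\rho^2+m+\log n)\log\mathcal N}{n}\Big).
$$

*Proof.* **Reduction to regression.** For each $x_i$, independently draw $z_i\sim\mathsf N(0,I)$ and a time $t_i$ with density $\sigma_t^{-2}/\tau$ on $[t_0,T]$. Define
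$$
w_i=(\alpha_{t_i}x_i+\sigma_{t_i}z_i,\ t_i),\qquad \xi_i=z_i+\sigma_{t_i}s^*(w_i),\qquad u_s(w)=\sigma_t\big(s(w)-s^*(w)\big).
$$
For fixed $t$, the vectors $z$ and $v=\alpha_tx+\sigma_tz$ are jointly Gaussian, with $\mathbb E[z\mid v]=\sigma_t\Phi_t^{-1}(v-\alpha_t\mu)=-\sigma_ts^*(v,t)$. So given $w_i$, the vector $\xi_i$ is centered Gaussian with covariance at most $I$.

Since $\sigma_{t_i}s(w_i)+z_i=u_s(w_i)+\xi_i$, we have
$$
\hat{\mathcal R}(s):=\hat{\mathcal L}(s)-\hat{\mathcal L}(s^*)=\frac\tau n\sum_{i=1}^n\mathbb E\big[\|u_s(w_i)\|^2+2\langle u_s(w_i),\xi_i\rangle\ \big|\ \mathcal D\big].
$$
For fixed $s$ this gives $\mathbb E\hat{\mathcal R}(s)=\tau\,\mathbb E\|u_s(w_1)\|^2=\mathcal R(s)$, the identity of Vincent (2011). As $\hat s$ minimizes $\hat{\mathcal R}$, it follows that $\mathbb E\hat{\mathcal R}(\hat s)\le\inf_{\mathcal T}\mathcal R$.

Let $w_1',\dots,w_n'$ be copies of $w_1$, independent of each other and of everything above. Set
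$$
Z_s=\sum_{i=1}^n\Big(\|u_s(w_i')\|^2-4\|u_s(w_i)\|^2-8\langle u_s(w_i),\xi_i\rangle\Big).
$$
Then $\mathcal R(s)-4\hat{\mathcal R}(s)=\frac\tau n\mathbb E[Z_s\mid\mathcal D]$ for every $s$. Moving the supremum inside the conditional expectation yields
$$
\mathbb E\,\mathcal R(\hat s)\le4\inf_{\mathcal T}\mathcal R+\frac\tau n\,\mathbb E\sup_{s\in\mathcal T}Z_s. \tag{6}
$$

**One exponential moment.** Let $\mathbb E'$ denote expectation given the unordered pairs $\{w_i,w_i'\}$. Under this conditioning the summands of $Z_s$ are independent, and both orders of each pair are equally likely. Put
$$
A=(\rho+\max\zeta)^2\ge1,\qquad\lambda=\frac1{16A},
$$
where the maximum is over the $2n$ inputs. Both numbers are fixed by the conditioning, and $\|u_s\|^2\le A$ at all of these inputs.

Fix $s$ and $i$, and let $a,b\in[0,A]$ be the values of $\|u_s\|^2$ on the $i$-th pair. For a fixed vector $u$, integrating $e^{-8\lambda\langle u,\xi_i\rangle}$ over $\xi_i$ gives at most $e^{32\lambda^2\|u\|^2}\le e^{2\lambda\|u\|^2}$. The $i$-th factor of $\mathbb E'e^{\lambda Z_s}$ is therefore at most
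$$
\frac{e^{\lambda(a-2b)}+e^{\lambda(b-2a)}}2=e^{-\lambda(a+b)/2}\cosh\frac{3\lambda(a-b)}2\le\exp\Big(-\frac{\lambda(a+b)}2+\frac{9\lambda^2A(a+b)}8\Big)\le1 .
$$
Here we used $\cosh y\le e^{y^2/2}$ and $(a-b)^2\le A(a+b)$. Thus $\mathbb E'e^{\lambda Z_s}\le1$.

**Taking the maximum.** Apply Lemma 5 to the $2n$ inputs and pick one network from each cell. By Jensen's inequality, the maximum of $Z_s$ over these networks has conditional mean at most $\lambda^{-1}\log\mathcal N$. Within a cell, $Z_s$ varies by at most $\frac1n\sum_i(10\sqrt A+8\|\xi_i\|)$. Hence
$$
\mathbb E'\sup_{s\in\mathcal T}Z_s\le16A\log\mathcal N+10\sqrt A+8\sqrt m .
$$
Finally, (1) and Jensen's inequality give $\mathbb E\max\zeta^2\le4\log(2n\cdot2^{m/2})$, so $\mathbb EA\lesssim\rho^2+m+\log n$. Substituting into (6) completes the proof. ∎

### C.3 Proof of Theorem 2

**Score error.** Since $t_0<\log n$, the quantities $\tau$, $\log(nNd)$ and $\log\sigma_{t_0}^{-2}\le\log(1+1/t_0)$ are all $O(\Lambda)$. Lemma 3 gives $\kappa_{t_0}\le60C^2$. Theorem 1 with $\epsilon=1/n$ then yields
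$$
D\lesssim d,\qquad L\lesssim\Lambda,\qquad M\lesssim\Lambda^{1/\nu},\qquad\rho^2\lesssim m+\log n,\qquad\inf_{\mathcal T}\mathcal R\le\tau/n .
$$
By Lemma 5, $\log\mathcal N\lesssim d^2\Lambda^{3+1/\nu}$. Proposition 1 now gives
$$
\mathbb E\,\mathcal R(\hat s)\lesssim\frac{(m+\log n)\,d^2\Lambda^{4+1/\nu}}n. \tag{7}
$$

**Total variation.** If (5) is run with $s^*$ and started from $P_T$, its law at time $t$ is $P_{T-t}$ (Anderson, 1982). Both drifts are locally Lipschitz with linear growth, since $s^*$ is affine and $\hat s$ is a bounded network. Girsanov's theorem therefore applies (Karatzas and Shreve, 1991, Section 3.5). As in Chen et al. (2023), it gives
$$
{\rm KL}(P_{t_0}\,\|\,\hat P)\le{\rm KL}\big(P_T\,\|\,\mathsf N(0,I)\big)+\tfrac12\mathcal R(\hat s).
$$
For $x\sim P_0$ we have $\mathbb E\|x\|^2=\|\mu\|^2+N\operatorname{tr}\Sigma\lesssim m$. Using convexity of KL and $\alpha_T^2=1/n$,
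$$
{\rm KL}\big(P_T\,\|\,\mathsf N(0,I)\big)\le\tfrac12\Big(\alpha_T^2\,\mathbb E\|x\|^2+m(\sigma_T^2-1-\log\sigma_T^2)\Big)\lesssim\frac mn .
$$
Pinsker's inequality, Jensen's inequality and (7) give the first bound of the theorem. The second follows from $m+\log n\lesssim Nd\,\Lambda$.

**Early stopping.** Couple $x$ with $\alpha_{t_0}x+\sigma_{t_0}z$. Since $(1-\alpha_{t_0})^2\le\sigma_{t_0}^2\le t_0$,
$$
W_2^2(P_0,P_{t_0})\le(1-\alpha_{t_0})^2\,\mathbb E\|x\|^2+\sigma_{t_0}^2m\lesssim t_0Nd .\qquad∎
$$
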